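# The Optimal Rate of Skew-Symmetric Langevin Dynamics beyond Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a skew-symmetric matrix to the drift of the Langevin dynamics speeds up sampling. For a Gaussian target on $\mathbb R^d$ with precision matrix $S$, the best convergence rate is known to be $\operatorname{tr}S/d$, but the best rate for a general target has remained unknown. In this work, we let the matrix vary with time and determine the best rate with prefactor arbitrarily close to one, for smooth confining potentials with bounded Hessian. It is the smallest normalized trace of the Dirichlet form over the finite-dimensional subspaces that the skew flows conserve. The same number gives the optimal relaxation time within 8%, and one target-independent schedule approaches it on all targets. For log-concave targets with $d\ge3$, we show that the *average* eigenvalue of the Hessian replaces the smallest one in the Bakry–Émery bound, with a sharp constant. We also find that Gaussians are exceptional: an arbitrarily small perturbation can double the optimal rate, and on other targets time dependence can gain a factor of order $d$ over every constant matrix.

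## 1. Introduction

The Langevin dynamics is a basic tool for sampling from a density $p\propto e^{-V}$ on $\mathbb R^d$ in Bayesian learning. Its convergence is governed by the slowest direction of the target, so it performs poorly on ill-conditioned problems. A classical remedy replaces the drift $-\nabla V$ by $-(I+J)\nabla V$ with a skew-symmetric matrix $J$ (Hwang et al., 1993; 2005). This keeps the target and the noise unchanged, uses no information beyond the gradient, and never reduces the spectral gap. It has been applied to ensemble sampling (Futami et al., 2020) and non-convex optimization (Gao et al., 2020), and the matrix can be adapted during the run (Krishnamurthy & Yin, 2020).

The natural question is how much can be gained. For a Gaussian target with precision matrix $S$, the best matrix raises the rate from the smallest eigenvalue of $S$ to the average eigenvalue $\operatorname{tr}S/d$ (Lelièvre et al., 2013; Wu et al., 2014). The proof rests on the linearity of the drift. For a general target, $J\nabla V$ generates a nonlinear Hamiltonian flow whose ergodic properties are usually unknown, and even estimating the gain is regarded as difficult (Du et al., 2025).

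In this work, we answer the question for a matrix that may depend on time. We obtain three results.

**(a)** We define a number $\lambda_\star$ by a trace formula over *conserved subspaces*. We show that it is exactly the optimal exponential rate when the prefactor is required to be close to one, and that the optimal relaxation time lies in $[0.92/\lambda_\star,\,1/\lambda_\star]$. No convexity is needed. One sequence of matrices, drawn at random without knowledge of $V$, approaches this rate on every target as its strength grows.

**(b)** We classify the conserved subspaces for $d\ge3$. Unless $V$ is exactly quadratic on an open set, they consist of functions that are constant along the level sets of $V$. For a potential with one critical point, $\lambda_\star$ is then the spectral gap of an explicit one-dimensional problem.

**(c)** For convex $V$ and $d\ge3$, we prove
$$\lambda_\star\ \ge\ \inf_x\frac{\operatorname{tr}\nabla^2V(x)}{d},$$
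with equality for Gaussians. We also extend the Gaussian result on the joint choice of drift and diffusion, separate schedules from constant matrices, and give an explicit finite-strength bound for a white-noise schedule.

**Related work** For Gaussian targets, Guillin & Monmarché (2016) also optimize the diffusion matrix, and Arnold & Signorello (2022) bring the prefactor in that problem close to one. The normalized trace already appears in the stabilization of linear systems by noise and by rotation (Arnold et al., 1983; Crauel et al., 2007). Abdulle et al. (2019) and Louis et al. (2026) drive the skew term by Stratonovich noise. For non-Gaussian targets, sharp results are available in the low-temperature limit (Lee & Seo, 2022), and Rey-Bellet & Spiliopoulos (2015) relate strong drifts to a diffusion on the graph of level sets. Christie et al. (2023) construct mixing drifts, which are not of the form $J\nabla V$.

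Our averaging argument builds on the theory of enhanced dissipation. Constantin et al. (2008) show that a fixed flow gives an unbounded speed-up exactly when it has no non-constant $H^1$ eigenfunction. Franke et al. (2010) compute the limiting gap for a fixed flow on a compact manifold. For transport noise, finite-dimensional invariant subspaces take the role of eigenfunctions (Gess & Yaroslavtsev, 2021; Coti Zelati et al., 2025). In our problem such subspaces always exist, since $V$ is conserved. Our contribution is to compute the resulting finite optimum over all schedules, and to identify and estimate the subspaces that determine it.

## 2. Preliminaries

We first specify the dynamics and the notion of rate, and then describe the two flows that make up the dynamics.

### 2.1 Skew-Symmetric Langevin Dynamics

The following assumption is in force throughout.

**Assumption 1 (Regular target).** We have $d\ge2$, $V\in C^\infty(\mathbb R^d)$ and $\ell:=\sup_x\|\nabla^2V(x)\|<\infty$. Both $V(x)$ and $|\nabla V(x)|$ tend to infinity as $|x|\to\infty$.

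We normalize $\min V=0$, so that $|\nabla V|^2\le2\ell V$. The potential grows at least linearly, and we write $p=e^{-V}/Z$. A *schedule* is a piecewise constant map $t\mapsto J_t$ into the skew-symmetric matrices, with finitely many jumps on bounded intervals. The dynamics is
$$\mathrm dX_t=-(I+J_t)\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\tag{1}$$
and it keeps $p$ invariant (Hwang et al., 2005).

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(p)$, and let $\mathcal H$ be its mean-zero subspace. If $X_t$ has density $q_t$, then $f_t=q_t/p-1$ solves
$$\partial_tf_t=Lf_t+\mathcal A_{J_t}f_t,\qquad L:=\Delta-\nabla V\cdot\nabla,\qquad \mathcal A_J:=(J\nabla V)\cdot\nabla.$$
We write $f_t=P_tf_0$. The squared operator norm $\|P_t\|^2$ on $\mathcal H$ is the worst-case contraction factor of the $\chi^2$ divergence to $p$.

We call a rate $\lambda$ *attainable* if for every $C>1$ some schedule satisfies
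$$\|P_t\|\le Ce^{-\lambda t}\quad\text{for all }t\ge0.\tag{2}$$
We also use the *relaxation time* $t_{\rm rel}:=\inf\{t:\|P_t\|\le1/e\}$ (Eberle & Lörler, 2024).

### 2.2 The Dissipative and Conservative Flows

The operator $L$ is associated with the Dirichlet form $\mathcal E(f,g):=\mathbb E_p[\nabla f\cdot\nabla g]$. Its domain is the weighted Sobolev space $H^1$, in which $C_c^\infty$ is dense. We write $\mathcal E(f)=\mathcal E(f,f)$, with value $\infty$ outside $H^1$.

The operator $-L$ is unitarily equivalent to $-\Delta+|\nabla V|^2/4-\Delta V/2$, whose potential tends to infinity. Hence $\mathcal H$ has an orthonormal basis of eigenfunctions $\psi_i$ of $-L$ with eigenvalues $0<\mu_1\le\mu_2\le\dots\to\infty$, and $\mathcal E(f)=\sum_i\mu_i\langle f,\psi_i\rangle^2$.

The Hamiltonian flow $\varphi^J_t$ of $\dot x=J\nabla V(x)$ conserves $V$ and volume. So $U^J_tf:=f\circ\varphi^J_t$ is an orthogonal operator on $\mathcal H$, strongly continuous in $(J,t)$. The Lipschitz bound on the flow gives
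$$\mathcal E(U^J_tf)\le e^{2\ell\|J\||t|}\,\mathcal E(f).\tag{3}$$
For a schedule, $U_t$ denotes the propagator of $\partial_tf=\mathcal A_{J_t}f$, which is a finite product of such operators.

## 3. The Optimal Rate as a Trace over Conserved Subspaces

This section contains the general result. We develop two lemmas, state the trace formula, and then evaluate it on different types of targets.

### 3.1 Technical Development

**On the dissipative side** In an MCMC dynamics the Hamiltonian part conserves the divergence to the target and the gradient part dissipates it (see Liu et al. (2019) for the KL divergence). We need the $\chi^2$ form of this principle, together with a version in which a test function moves with the Hamiltonian flow.

**Lemma 2 (Balance identities).** For every schedule, $f\in\mathcal H$ and $g\in H^1$, the function $f_t=P_tf$ satisfies
$$\|f_t\|^2=\|f\|^2-2\int_0^t\mathcal E(f_s)\,\mathrm ds,\tag{4}$$
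$$\langle f_t,U_tg\rangle=\langle f,g\rangle-\int_0^t\mathcal E(f_s,U_sg)\,\mathrm ds.\tag{5}$$

The proof is in Appendix A.1. By (4), the skew term can only help by moving a function to one with a larger Dirichlet form. The next definition describes what prevents this.

**Definition 3 (Conserved subspace).** A nonzero finite-dimensional subspace $W\subset\mathcal H\cap H^1$ is *conserved* if $U^J_tW=W$ for all skew-symmetric $J$ and all $t$. For an orthonormal basis $w_1,\dots,w_n$ of $W$, set
$$\tau(W):=\frac1n\sum_{i=1}^n\mathcal E(w_i),\qquad \lambda_\star:=\inf_{W\text{ conserved}}\tau(W).\tag{6}$$

The value $\tau(W)$ does not depend on the basis. The span of $V-\mathbb E_pV$ is conserved, so $\mu_1\le\lambda_\star<\infty$.

**On the conservative side** Let $\mathcal J$ be the set of rational skew-symmetric matrices of norm at most one. Fix a probability $\nu$ on $\mathcal J$ that gives positive mass to every element. A sequence $K_0,K_1,\dots$ in $\mathcal J$ and a *strength* $\gamma>0$ define the schedule
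$$J_t=\gamma K_{\lfloor\gamma t\rfloor}.\tag{7}$$
To track the slow modes we use the finite-rank operator $F:=\sum_i(M-\mu_i)_+\,\psi_i\otimes\psi_i$ for a threshold $M>0$. It satisfies
$$\mathcal E(f)\ge M\|f\|^2-\langle f,Ff\rangle,\qquad f\in\mathcal H.\tag{8}$$

**Lemma 4 (Averaging).** Let the $K_j$ be independent with law $\nu$, and let $U_s$ correspond to (7) with $\gamma=1$. For every $0<\lambda<\lambda_\star$ there is $M>\lambda$ such that
$$\Pr\left(\Big\|\frac1N\int_0^NU_s^*FU_s\,\mathrm ds\Big\|\le M-\lambda\right)\to1\qquad(N\to\infty).$$

The proof is in Appendix A.2. The bound is in operator norm, so one realization serves all initial distributions.

### 3.2 The Trace Formula

We call a sequence $(K_j)$ *normal* if, for every $N$, each word in $\mathcal J^N$ occurs among the consecutive disjoint blocks of length $N$ with limiting frequency given by $\nu^{\otimes N}$. An independent sequence is normal almost surely. This property does not involve the target.

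**Theorem 5 (Trace formula for the optimal rate).**

**(a)** Every schedule satisfies, for all $t\ge0$,
$$\|P_t\|\ge\frac{2-\lambda_\star t}{2+\lambda_\star t}.$$

**(b)** Fix a normal sequence. For every regular target, $0<\lambda<\lambda_\star$ and $C>1$, the schedule (7) satisfies (2) for all sufficiently large $\gamma$. There is also a periodic schedule that satisfies (2).

**(c)** The supremum of the attainable rates equals $\lambda_\star$, and
$$\frac{2\tanh(1/2)}{\lambda_\star}\le\inf_{\text{schedules}}t_{\rm rel}\le\frac1{\lambda_\star},\qquad 2\tanh(1/2)>0.92.$$

For (a), we apply (5) to an orthonormal basis of a conserved subspace. Any schedule carries it to another such basis, so the trace is unchanged. For (b), we show that the slow modes follow the Hamiltonian flow over short times and apply Lemma 4. Appendix A.3 gives the details.

### 3.3 Targets under the Trace Formula

A one-dimensional conserved subspace is spanned by a *first integral*, that is, a function fixed by all $U_t^J$. We define the *level-set gap*
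$$\lambda_{\rm lev}:=\inf\left\{\frac{\mathcal E(w)}{\operatorname{Var}_pw}:\ w\in H^1\text{ a non-constant first integral}\right\}\ \ge\lambda_\star.$$
At a regular point, the vectors $J\nabla V$ span the tangent space of the level set. First integrals are thus constant on connected components of regular level sets.

Suppose that $V$ has one critical point, or that $V$ is convex and its minimizers form a null set. Then the positive level sets are regular and connected, and the first integrals are the functions $\phi(V)$. Define
$$a(h):=\operatorname{vol}\{V\le h\},\qquad b(h):=\int_{\{V\le h\}}\Delta V\,\mathrm dx=\int_{\{V=h\}}|\nabla V|.$$
By the coarea formula, $V$ has density $a'(h)e^{-h}/Z$ under $p$, and
$$\mathcal E(\phi(V))=\frac1Z\int_0^\infty\phi'(h)^2\,b(h)e^{-h}\,\mathrm dh.\tag{9}$$
So $\lambda_{\rm lev}$ is a one-dimensional spectral gap. The next theorem shows that conserved subspaces of any other kind are rare.

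**Theorem 6 (Rigidity).**

**(a)** If $p$ is Gaussian with precision matrix $S$, then $\lambda_\star=\operatorname{tr}S/d$.

**(b)** If $d\ge3$ and $V$ is not a quadratic polynomial on any nonempty open set, then every conserved subspace consists of first integrals, and $\lambda_\star=\lambda_{\rm lev}$.

The proof is in Appendix A.4. It divides the targets in dimension $d\ge3$ into three types.

**Type 1: $V$ is quadratic.** The flows are rotations in whitened coordinates, so the centered linear functions form a conserved subspace. It attains the infimum in (6), and we recover the value of Lelièvre et al. (2013).

**Type 2: $V$ is nowhere quadratic.** This includes every non-Gaussian target with a real-analytic potential. A strong schedule removes all slow variation along the components of the level sets. Only the diffusion across them limits the rate.

**Type 3: $V$ is quadratic on some open set but not globally.** The proof shows that an additional conserved subspace requires an ellipsoidal shell on which $V$ is quadratic. The main bound of the next section covers these targets as well.

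## 4. Rates for Log-Concave Targets

We now turn the trace formula into explicit rates.

### 4.1 The Average-Curvature Bound

The key step is a weighted Poincaré inequality for the energy.

**Lemma 7 (Poincaré inequality for the energy).** Let $V$ be convex with a null set of minimizers. Suppose that $a^{1/\alpha}$ is concave for some $\alpha>0$, which always holds for $\alpha=d$. Then every locally absolutely continuous $\phi$ with $\phi(V)\in L^2(p)$ satisfies
$$\operatorname{Var}_p\phi(V)\le\frac\alpha Z\int_0^\infty\phi'(h)^2\,a(h)e^{-h}\,\mathrm dh.$$

The proof is in Appendix A.5. The case $\phi(h)=h$ gives the known sharp bound $\operatorname{Var}_pV\le d$ (see Fradelizi et al., 2016). Comparing the lemma with (9) leads to the following theorem.

**Theorem 8 (Average-curvature bound).** Let $d\ge3$ and let $V$ be convex.

**(a)** We have
$$\lambda_\star\ \ge\ \bar m:=\inf_{h>0}\frac{b(h)}{d\,a(h)}\ \ge\ \inf_x\frac{\operatorname{tr}\nabla^2V(x)}d,$$
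with equality throughout for Gaussian targets.

**(b)** If $S\preceq\nabla^2V\preceq\beta S$ for some $S\succ0$ and $\beta\ge1$, then
$$\frac{2\beta}{2\beta-1}\cdot\frac{\operatorname{tr}S}d\ \le\ \lambda_{\rm lev}\ \le\ \beta(1+\beta)\cdot\frac{\operatorname{tr}S}d.$$

The proof is in Appendix A.6. Part (a) does not require the stiff directions to be the same at different points, and the Hessian may be singular.

By part (b) and Theorem 6, the optimal rate of Type 2 targets tends to $2\operatorname{tr}S/d$ as $\beta\to1$. The Gaussian itself has only half of this rate.

The bound also applies when the diffusion matrix can be chosen.

**Corollary 9 (One stiff direction suffices).** Let $d\ge3$, let $V$ be convex, and suppose $u^\top\nabla^2V(x)u\ge\Lambda>0$ for a fixed unit vector $u$ and all $x$. For every $\lambda<\Lambda$ and $C>1$, there are a constant matrix $D\succ0$ with $\operatorname{tr}D=d$ and a periodic schedule such that
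$$\mathrm dX_t=-(D+J_t)\nabla V(X_t)\,\mathrm dt+\sqrt{2D}\,\mathrm dB_t$$
satisfies (2).

Indeed, take $D=\varepsilon I+(1-\varepsilon)d\,uu^\top$. The substitution $x=D^{1/2}y$ gives a dynamics of the form (1), whose potential has Laplacian $\operatorname{tr}(D\nabla^2V)\ge(1-\varepsilon)d\Lambda$. Theorems 5 and 8 then apply for small $\varepsilon$. For a Gaussian, $\Lambda=\lambda_{\max}(S)$ is the optimal rate found by Guillin & Monmarché (2016) under this trace budget.

### 4.2 Comparison with Constant Matrices

On a Gaussian, a constant matrix already has asymptotic rate $\lambda_\star$. This fails on other log-concave targets.

**Proposition 10 (Separation).** For every $d\ge3$ there is a regular log-concave target with $\lambda_\star\ge d^2/12$ on which every constant schedule has $\|P_t\|\ge e^{-11(d+2)t}$ for all $t$.

The target is a smoothed uniform distribution on a ball. The proof is in Appendix A.7.

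### 4.3 A Finite-Strength Guarantee

We can make the required strength explicit when the schedule is white noise and the law is averaged over it. Let $J_{ij}=e_ie_j^\top-e_je_i^\top$, and consider
$$\mathrm dX_t=-\nabla V\,\mathrm dt+\sqrt2\,\mathrm dB_t+\sqrt{2\gamma}\sum_{i<j}J_{ij}\nabla V\circ\mathrm dB^{ij}_t$$
with independent Brownian motions. This is a reversible dynamics of the kind introduced by Abdulle et al. (2019). Its spectral gap is
$$\lambda(\gamma):=\inf_{0\ne f\in C_c^\infty}\frac{\mathcal E(f)+\gamma\sum_{i<j}\|\mathcal A_{J_{ij}}f\|^2}{\operatorname{Var}_pf}.$$

**Proposition 11 (White-noise schedule).** If $d\ge3$ and $mI\preceq\nabla^2V\preceq\kappa mI$ with $m>0$, then
$$\frac1{\lambda_{\rm lev}}\le\frac1{\lambda(\gamma)}\le\frac1{\lambda_{\rm lev}}+\frac{15\kappa^5}{\gamma m^2}.$$

The proof is in Appendix A.8. The first inequality holds for any family of skew-symmetric matrices in place of the $J_{ij}$. So $\lambda_{\rm lev}$ is the exact supremum of the gap over such perturbations.

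**Discussions** Like the Gaussian results that they extend, our results concern continuous time. A strong skew term needs a small step size, and we make no claim about gradient complexity. The threshold strength in Theorem 5(b) is not explicit. If a large prefactor $C$ is allowed in (2), Theorem 5(c) gives $\lambda\le1.09(1+\log C)\lambda_\star$, and we do not determine the exact optimum in that regime. Finally, Theorem 5(a) also bounds every constant matrix, but finding the best constant matrix for a general target remains open.

## 5. Conclusions

We determine the optimal rate of the Langevin dynamics with a time-dependent skew-symmetric matrix. The rate is a normalized trace over conserved subspaces, and a target-independent schedule approaches it. In dimension at least three it equals the level-set gap for nowhere quadratic potentials, and for every regular log-concave target it is at least the infimum of the average Hessian eigenvalue. The Gaussian value $\operatorname{tr}S/d$ is thus the worst case among regular targets with $\nabla^2V\succeq S$.

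## References

Abdulle, A., Pavliotis, G. A., and Vilmart, G. Accelerated convergence to equilibrium and reduced asymptotic variance for Langevin dynamics using Stratonovich perturbations. *C. R. Math.*, 357, 2019.

Arnold, A. and Signorello, B. Optimal non-symmetric Fokker–Planck equation for the convergence to a given equilibrium. *Kinet. Relat. Models*, 15, 2022.

Arnold, L., Crauel, H., and Wihstutz, V. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21, 1983.

Bobkov, S. G. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

Cacoullos, T. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, 10, 1982.

Christie, A., Feng, Y., Iyer, G., and Novikov, A. Speeding up Langevin dynamics by mixing. arXiv preprint, 2023.

Constantin, P., Kiselev, A., Ryzhik, L., and Zlatoš, A. Diffusion and mixing in fluid flow. *Ann. of Math.*, 168, 2008.

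Coti Zelati, M., Hairer, M., and Villringer, D. A stochastic RAGE theorem and enhanced dissipation for transport noise. arXiv preprint, 2025.

Crauel, H., Damm, T., and Ilchmann, A. Stabilization of linear systems by rotation. *J. Differential Equations*, 234, 2007.

Du, H., Feng, Q., Tu, C., Wang, X., and Zhu, L. Non-reversible Langevin algorithms for constrained sampling. arXiv:2501.11743, 2025.

Eberle, A. and Lörler, F. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*, 2024.

Fradelizi, M., Madiman, M., and Wang, L. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 2016.

Franke, B., Hwang, C.-R., Pai, H.-M., and Sheu, S.-J. The behavior of the spectral gap under growing drift. *Trans. Amer. Math. Soc.*, 362, 2010.

Futami, F., Sato, I., and Sugiyama, M. Accelerating the diffusion-based ensemble sampling by non-reversible dynamics. In *ICML*, 2020.

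Gao, X., Gürbüzbalaban, M., and Zhu, L. Breaking reversibility accelerates Langevin dynamics for non-convex optimization. In *NeurIPS*, 2020.

Gess, B. and Yaroslavtsev, I. Stabilization by transport noise and enhanced dissipation in the Kraichnan model. arXiv preprint, 2021.

Guillin, A. and Monmarché, P. Optimal linear drift for the speed of convergence of an hypoelliptic diffusion. *Electron. Commun. Probab.*, 21, 2016.

Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. Accelerating Gaussian diffusions. *Ann. Appl. Probab.*, 3, 1993.

Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. Accelerating diffusions. *Ann. Appl. Probab.*, 15, 2005.

Kobayashi, S. *Transformation Groups in Differential Geometry*. Springer, 1972.

Krishnamurthy, V. and Yin, G. Adaptive non-reversible stochastic gradient Langevin dynamics. arXiv:2009.12690, 2020.

Lee, J. and Seo, I. Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring–Kramers formula. *Probab. Theory Related Fields*, 182, 2022.

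Lelièvre, T., Nier, F., and Pavliotis, G. A. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*, 152, 2013.

Liu, C., Zhuo, J., and Zhu, J. Understanding MCMC dynamics as flows on the Wasserstein space. In *ICML*, 2019.

Louis, G., Pavliotis, G. A., and Vilmart, G. Reversible Stratonovich perturbations for accelerating convergence to equilibrium of Langevin dynamics. arXiv:2610.03191, 2026.

Rey-Bellet, L. and Spiliopoulos, K. Variance reduction for irreversible Langevin samplers and diffusion on graphs. *Electron. Commun. Probab.*, 20, 2015.

Wu, S.-J., Hwang, C.-R., and Chu, M. T. Attaining the optimal Gaussian diffusion acceleration. *J. Stat. Phys.*, 155, 2014.

## Appendix

### A. Proofs

#### A.1. Proof of Lemma 2

By concatenation it suffices to treat a constant $J$. The operators $L\pm\mathcal A_J$ on $C_c^\infty$ are dissipative in $L^2(p)$. We first show that their closures are generators.

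Suppose that $u\in L^2(p)$ is orthogonal to $(1-L\mp\mathcal A_J)C_c^\infty$. By elliptic regularity $u$ is smooth, and $u=(L\mp\mathcal A_J)u$. Let $\chi_n=\chi(V/n)$, where $\chi$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Then $\mathcal A_J\chi_n=0$, and $|\nabla\chi_n|^2=O(1/n)$ uniformly because $|\nabla V|^2\le2\ell V$. Testing the equation against $\chi_n^2u$ gives
$$\|\chi_nu\|^2+\mathcal E(\chi_nu)=\mathbb E_p[u^2|\nabla\chi_n|^2]\to0.$$
So $u=0$, and the Lumer–Phillips theorem applies.

By Itô's formula, the generator of the transition semigroup of (1) extends $L-\mathcal A_J$. The generator $G$ of its adjoint $P_t$ therefore extends $L+\mathcal A_J$, and must equal the closure of this operator.

Approximating in the graph norm, we see that each $f$ in the domain of $G$ lies in $H^1$ and satisfies
$$\langle Gf,f\rangle=-\mathcal E(f),\qquad\langle Gf,g\rangle=-\mathcal E(f,g)-\langle f,\mathcal A_Jg\rangle\quad(g\in C_c^\infty).$$
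Since $U^J_t$ preserves $C_c^\infty$, differentiation in $t$ proves (4) and (5) for such $f$ and $g$. By (4), the map $f\mapsto(f_s)_{s\le t}$ is bounded from $L^2(p)$ into $L^2([0,t];H^1)$. Together with (3), this extends both identities by density. ∎

#### A.2. Proof of Lemma 4

Let $\mathfrak S$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$. Let $\mathfrak I$ be the closed subspace of operators that commute with every $U^J_t$, and let $\bar F$ be the orthogonal projection of $F$ onto $\mathfrak I$.

*Step 1: the average converges to $\bar F$.* The maps $\mathcal T_KY:=(U_1^K)^*YU_1^K$ are orthogonal on $\mathfrak S$, so $\mathcal T:=\mathbb E_{K\sim\nu}\mathcal T_K$ is a contraction. If $\mathcal TY=Y$, equality in the Cauchy–Schwarz inequality gives $\mathcal T_KY=Y$ for all $K\in\mathcal J$. Strong continuity and $U_t^J=(U_1^{tJ/n})^n$ then give $Y\in\mathfrak I$. Thus $\mathfrak I$ is the fixed space of $\mathcal T$.

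Put $Y_K:=\int_0^1(U_s^K)^*(F-\bar F)U_s^K\,\mathrm ds$. This operator is orthogonal to $\mathfrak I$, and
$$\frac1N\int_0^NU_s^*FU_s\,\mathrm ds-\bar F=\frac1N\sum_{j<N}Z_j,\qquad Z_j:=\mathcal T_{K_0}\cdots\mathcal T_{K_{j-1}}Y_{K_j}.$$
The $Z_j$ are uniformly bounded in $\mathfrak S$. For $k\ge0$, independence gives
$$\mathbb E\langle Z_j,Z_{j+k+1}\rangle_{\mathfrak S}=\big\langle\mathbb E[\mathcal T_K^{-1}Y_K],\ \mathcal T^k\,\mathbb E[Y_K]\big\rangle_{\mathfrak S}.$$
The Cesàro means of the right side in $k$ tend to zero by the mean ergodic theorem. Expanding the square yields $\mathbb E\|N^{-1}\sum_{j<N}Z_j\|_{\mathfrak S}^2\to0$. In particular $\bar F\succeq0$. It remains to find $M$ with $\|\bar F\|<M-\lambda$ in operator norm.

*Step 2: the norm of $\bar F$.* Suppose that $\|\bar F\|\ge M-\lambda$ for every integer $M>\lambda$. The top eigenspace of $\bar F$ is finite-dimensional and invariant under all $U^J_t$. Let $\rho_M\in\mathfrak I$ be its orthogonal projector divided by its dimension. Then $\|\bar F\|=\operatorname{tr}(\bar F\rho_M)=\operatorname{tr}(F\rho_M)$, which gives
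$$\sum_i\min(\mu_i,M)\,\langle\psi_i,\rho_M\psi_i\rangle\le\lambda.\tag{10}$$

A subsequence of $(\rho_M)$ converges weakly in $\mathfrak S$ to some $\rho\in\mathfrak I$ with $\rho\succeq0$. By (10), for $M\ge R$ the finitely many indices with $\mu_i<R$ carry at least $1-\lambda/R$ of the trace of $\rho_M$. Together with Fatou's lemma, this gives
$$\operatorname{tr}\rho=1,\qquad\sum_i\mu_i\langle\psi_i,\rho\psi_i\rangle\le\lambda.$$

The eigenspaces $W_j$ of $\rho$ for its positive eigenvalues are finite-dimensional and invariant. The last display says that $\sum_jc_j\tau(W_j)\le\lambda$ for positive weights $c_j$ that sum to one. So each $W_j$ lies in $H^1$ and is conserved, and $\lambda_\star\le\lambda$. This is a contradiction. ∎

#### A.3. Proof of Theorem 5

**(a)** Let $w_1,\dots,w_n$ be an orthonormal basis of a conserved subspace $W$, and put
$$c:=\frac1n\sum_i\langle P_tw_i,U_tw_i\rangle.$$
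Then $c\le\|P_t\|\le1$ and $c^2\le\frac1n\sum_i\|P_tw_i\|^2$. For each $s$ the functions $U_sw_i$ form an orthonormal basis of $W$, so $\frac1n\sum_i\mathcal E(U_sw_i)=\tau(W)$. By (5), the Cauchy–Schwarz inequality and (4),
$$(1-c)^2\le t\,\tau(W)\cdot\frac1n\sum_i\int_0^t\mathcal E(P_sw_i)\,\mathrm ds\le t\,\tau(W)\,\frac{1-c^2}2.$$
Hence $c\ge(2-t\tau(W))/(2+t\tau(W))$. Now let $\tau(W)$ tend to $\lambda_\star$.

**(b)** Choose $\lambda<\lambda_1<\lambda_2<\lambda_\star$, and take $M$ from Lemma 4 for $\lambda_2$. Call a word of length $N$ *good* if it satisfies the norm bound in that lemma. Fix $N$ so that the good words have probability greater than $\lambda/\lambda_1$.

At strength $\gamma$, a word lasts for time $\delta=N/\gamma$. Fix a good word, and let $U_s$ be its Hamiltonian propagator at strength one. At strength $\gamma$ this propagator is $U_{\gamma s}$.

Let $\|f\|=1$, $s\le\delta$ and $\mu_i<M$. We apply (5) with $g=U_{\gamma s}^*\psi_i$, and then use (3) and (4):
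$$|\langle f_s-U_{\gamma s}f,\psi_i\rangle|=\Big|\int_0^s\mathcal E(f_r,U_{\gamma r}U^*_{\gamma s}\psi_i)\,\mathrm dr\Big|\le e^{\ell N}\sqrt{M\delta/2}.$$
Since $F$ has finite rank, it follows that
$$\int_0^\delta\langle f_s,Ff_s\rangle\,\mathrm ds\le\delta(M-\lambda_2)+O(\delta^{3/2}),$$
uniformly in $f$ and in the good word. Combining this with (4), (8) and $\|f_s\|\ge\|f_\delta\|$ gives
$$(1+2M\delta)\|f_\delta\|^2\le1+2\delta(M-\lambda_2)+O(\delta^{3/2}).$$
For large $\gamma$, each good block therefore has norm at most $e^{-\lambda_1\delta}$. Every other block, and every part of a block, has norm at most one.

Some finite set of good words already has probability greater than $\lambda/\lambda_1$. By normality there is $n_0$, independent of $\gamma$, such that for all $n$ at least $n\lambda/\lambda_1-n_0$ of the first $n$ blocks are good. Taking $n=\lfloor t/\delta\rfloor$ gives
$$\|P_t\|\le e^{(\lambda+\lambda_1n_0)\delta}e^{-\lambda t}.$$
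The prefactor tends to one as $\gamma\to\infty$. Repeating a single good word gives the periodic schedule.

**(c)** All rates below $\lambda_\star$ are attainable by (b). If $\lambda$ is attainable, then (a) and $C\to1$ give $e^{-\lambda t}\ge(2-\lambda_\star t)/(2+\lambda_\star t)$ for all $t$. Comparing derivatives at $t=0$ gives $\lambda\le\lambda_\star$.

The bound in (a) exceeds $1/e$ for $t<2\tanh(1/2)/\lambda_\star$. On the other hand, (2) implies $t_{\rm rel}\le(1+\log C)/\lambda$. These two facts give the bounds on the relaxation time. ∎

#### A.4. Proof of Theorem 6

We call a map $\Phi:\mathbb R^d\to\mathbb R^n$ *equivariant* if there are skew-symmetric $n\times n$ matrices $R_J$ such that
$$\Phi\circ\varphi^J_t=e^{tR_J}\Phi\quad\text{for all }J,t.\tag{11}$$
An orthonormal basis of a conserved subspace defines such a map, because $U_t^J$ restricts to a continuous orthogonal group on the subspace. We write $\mathcal E(\Phi)=\sum_i\mathcal E(\Phi_i)$.

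**(a)** In the coordinates $y=S^{1/2}(x-\mathbb E_px)$, the flows are all the rotations, and $\mathcal E(f)=\mathbb E_p[\nabla_yf^\top S\nabla_yf]$. For an equivariant $\Phi\in H^1$, the symmetric matrix $\Gamma=\sum_i\mathbb E_p[\nabla_y\Phi_i\nabla_y\Phi_i^\top]$ commutes with all rotations. So it is a multiple of the identity. If $\mathbb E_p\Phi=0$, the Gaussian Poincaré inequality gives
$$\mathcal E(\Phi)=\frac{\operatorname{tr}S}d\operatorname{tr}\Gamma\ge\frac{\operatorname{tr}S}d\,\mathbb E_p|\Phi|^2.\tag{12}$$
Equality holds for $\Phi=y$.

**(b)** A conserved subspace is the orthogonal sum of its subspace $W_0$ of first integrals and an invariant complement $W_1$. Suppose that $W_1\ne0$, and let $\Phi$ be given by an orthonormal basis of $W_1$. Then
$$\mathcal A_J\Phi=R_J\Phi\ \text{ a.e.},\qquad\bigcap_J\ker R_J=\{0\}.\tag{13}$$
A *shell* is a connected component of $\{h_1<V<h_2\}$, where $(h_1,h_2)$ consists of regular values. The normalized gradient flow identifies it with the product of $(h_1,h_2)$ and a compact connected hypersurface. We show that $\Phi$ is nowhere zero on some shell, and that $V$ is quadratic on every such shell.

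*Step 1: regularity.* Near a regular point, take coordinates $(z,h)$ with $h=V$. Each $\partial_{z_k}$ is a smooth combination of the fields $J\nabla V$. By (13) and induction, every $z$-derivative of $\Phi$ equals a smooth matrix times $\Phi$, and so lies in $H^1_{\rm loc}$. Sobolev embedding shows that on $\{\nabla V\ne0\}$ the map $\Phi$ has a continuous version that is smooth along level sets. For this version (11) and (13) hold pointwise. Since $R_J$ is skew-symmetric, $|\Phi|$ is constant on components of regular level sets.

By (13), $\Phi=0$ a.e. on $\{\nabla V=0\}$. The critical values form a closed null set, by properness and Sard's theorem. By the coarea formula, the regular points lying on critical levels form a null set. Hence $\Phi$ is nonzero at a point of a regular level set, and therefore on a thin shell.

*Step 2: $\Phi$ is an immersion of the level set.* Let $\Sigma$ be a component of a regular level set on which $\Phi\neq0$, and let $\mathrm d\Phi$ be the differential along $\Sigma$. The flows act transitively on $\Sigma$, because their orbits are open. By (11), the rank of $\mathrm d\Phi$ is constant on $\Sigma$. By (13), it is not zero.

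Fix $x\in\Sigma$, and write $T=T_x\Sigma$ and $H=\nabla^2V(x)$. If $J\nabla V(x)=0$, then differentiating (13) along $v\in T$ gives
$$\mathrm d\Phi_x(JHv)=R_J\,\mathrm d\Phi_x(v).\tag{14}$$
Choose $x$ to maximize $|x|$ on $\Sigma$. The second-order condition shows that $H$ is definite on $T$.

Suppose that $0\ne v\in\ker\mathrm d\Phi_x$. For $u\in T$, take $J=uv^\top-vu^\top$. By (14), the vector $(v^\top Hv)u-(u^\top Hv)v$ lies in the kernel, so $u$ does too. The rank would then be zero. Thus $\Phi|_\Sigma$ is an immersion.

*Step 3: the level set is an ellipsoid.* Give $\Sigma$ the Riemannian metric pulled back by $\Phi$. By (11), all fields $J\nabla V$ are Killing fields. The normals of a compact hypersurface span $\mathbb R^d$, so these fields form a space of dimension $d(d-1)/2$.

We use the following classical theorem (Kobayashi, 1972, Ch. II, Thm. 3.1). The isometry group of a connected Riemannian $k$-manifold has dimension at most $k(k+1)/2$. If equality holds and the manifold is compact, it is a round sphere or a round real projective space.

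With $k=d-1$, we obtain a covering $\sigma:\mathbb S^{d-1}\to\Sigma$ under which the fields $J\nabla V$ lift to exactly the infinitesimal rotations of the sphere.

Fix $y\in\mathbb S^{d-1}$ and put $\xi_y=\nabla V(\sigma(y))$. The matrices $J$ with $J\xi_y=0$ form a space of dimension $(d-1)(d-2)/2$, and their lifted fields vanish at $y$. By dimension, these fields are all the infinitesimal rotations that fix $y$. They annihilate the function $\xi_y\cdot\sigma$, since $\xi_y^\top J\nabla V=0$. As $d\ge3$, this function is zonal with pole $y$.

Let $\mathcal Y_j$ be the space of spherical harmonics of degree $j$, with reproducing kernel $Z_j$. Let $\pi_j(\xi)$ be the component of $\xi\cdot\sigma$ in $\mathcal Y_j$. The map $\pi_j:\mathbb R^d\to\mathcal Y_j$ is linear, and $\pi_j(\xi_y)$ is a multiple of $Z_j(y,\cdot)$.

If $\pi_j\ne0$, this multiple is nonzero for an open set of $y$, because the $\xi_y$ span $\mathbb R^d$. The corresponding kernels span $\mathcal Y_j$, since a harmonic that vanishes on an open set is zero. So $\pi_j$ is onto. But $\dim\mathcal Y_j>d$ for $j\ge2$ and $d\ge3$. Hence $\pi_j=0$ for all $j\ge2$, and $\sigma(y)=c+Ay$ with an invertible matrix $A$.

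It follows that $\xi_y=s(y)A^{-\top}y$ for a nowhere vanishing function $s$. The lifted fields are $s(y)A^{-1}JA^{-\top}y$. They are divergence-free for all $J$, so $s$ is constant. We conclude that
$$\nabla V(x)=S(x-c)\ \text{ on }\Sigma,\qquad S=sA^{-\top}A^{-1}\ \text{definite}.\tag{15}$$

*Step 4: comparison across levels.* Let $u,v$ be linearly independent and let $J=uv^\top-vu^\top$. Since $d\ge3$, both vectors are tangent to the ellipsoid $\Sigma$ at some point $x$. By (15), $H$ and $S$ agree on tangent vectors there. On the span of $u$ and $v$ we have
$$(JS)^2=-\omega I,\qquad\omega:=(u^\top Su)(v^\top Sv)-(u^\top Sv)^2.$$
By (14) and Step 2, $-\omega$ is an eigenvalue of $R_J^2$. This matrix does not depend on the level.

Now consider a shell on which $\Phi\ne0$. On its level $h$ we have $\nabla V(x)=S_hx-\zeta_h$. The coefficients are smooth in $h$, since they are determined by $\nabla V$ at $d+1$ affinely independent points of the level. For fixed $u$ and $v$, the number $\omega$ is continuous in $h$ and takes finitely many values, so it is constant.

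Diagonalizing $S_h$ and $S_{h'}$ simultaneously, we find that the positive eigenvalues $r_i$ of $S_h^{-1}S_{h'}$ satisfy $r_ir_j=1$ for all $i\ne j$. As $d\ge3$, they all equal one. So $S_h=S$ is constant.

Finally, $\nabla^2V=S-\zeta_h'\nabla V^\top$ is symmetric. Thus $\zeta'_h$ is parallel to every normal of the level, and must vanish. So $V$ is quadratic on the shell. Under the hypothesis of (b) this is impossible, and $W_1=0$. ∎

#### A.5. Proof of Lemma 7

The concavity of $a^{1/d}$ follows from the Brunn–Minkowski inequality for the sublevel sets. The function $a$ is smooth on $(0,\infty)$, with $a'>0$ and $a(0+)=0$.

Let $\eta$ be the law of $V$ under $p$, and let $\bar h$ be its mean. We start from a classical bound (Cacoullos, 1982). By the Cauchy–Schwarz inequality and Fubini's theorem,
$$\operatorname{Var}_\eta\phi\le\iint_{s<t}(t-s)\int_s^t\phi'(h)^2\,\mathrm dh\;\eta(\mathrm ds)\,\eta(\mathrm dt)=\int_0^\infty\phi'(h)^2\,T(h)\,\mathrm dh,$$
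where $T(h)=\int_0^h(\bar h-s)\,\eta(\mathrm ds)$.

It suffices to show that $G(h):=\alpha a(h)e^{-h}-ZT(h)$ is nonnegative. It vanishes at $0$ and at $\infty$. With $r=a^{1/\alpha}$,
$$G'(h)=a'(h)e^{-h}\Big(\alpha-\bar h+h-\frac{r(h)}{r'(h)}\Big).$$
Concavity gives $(r/r')'=1-rr''/r'^2\ge1$, so the bracket is nonincreasing. Thus $G$ first increases and then decreases, and $G\ge0$. ∎

#### A.6. Proof of Theorem 8

**(a)** If the minimizers have positive volume, then $b(0+)=0<a(0+)$, so $\bar m=0$ and there is nothing to prove. Otherwise, Lemma 7 with $\alpha=d$ and (9) give $\lambda_{\rm lev}\ge\bar m$.

Decompose a conserved subspace as $W_0\oplus W_1$, as in Appendix A.4. Its normalized trace is a weighted average of those of the nonzero summands. So it remains to prove $\mathcal E(\Phi)\ge\bar m\,\mathbb E_p|\Phi|^2$ for the map $\Phi$ associated with $W_1$.

All positive levels are regular and connected, so $|\Phi|$ is a continuous function of $V$ on $\{V>0\}$. Let $(h_1,h_2)$ be a maximal interval on which this function is positive, and let $\Omega$ be the corresponding shell. By Steps 3 and 4 of Appendix A.4, $V$ equals a quadratic polynomial $V_0$ on $\Omega$, with Hessian $S\succ0$, and $\Omega$ is a union of level sets of $V_0$. The divergence theorem gives $b(h)=a(h)\operatorname{tr}S$ on $(h_1,h_2)$. Hence $\operatorname{tr}S/d\ge\bar m$.

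Put $\Phi_\varepsilon=\mathbf 1_\Omega\,(1-\varepsilon/|\Phi|)_+\,\Phi$. This map vanishes near each end level of $\Omega$ that lies in $(0,\infty)$. If $h_1=0$, then $\Omega$ equals $\{V<h_2\}$ up to a null set. Soft thresholding is 1-Lipschitz, so $\Phi_\varepsilon$ belongs to $H^1$ of the Gaussian $e^{-V_0}$, with $|\nabla\Phi_\varepsilon|\le\mathbf 1_\Omega|\nabla\Phi|$.

The map $\Phi_\varepsilon$ is equivariant for the flows of $V_0$, with the same matrices $R_J$. Its Gaussian mean is fixed by every $e^{tR_J}$, and is therefore zero by (13). Applying (12) and letting $\varepsilon\to0$ gives
$$\int_\Omega|\nabla\Phi|^2p\ \ge\ \bar m\int_\Omega|\Phi|^2p.$$
Summing over the shells proves the bound. Equality for Gaussians follows from Theorem 6(a).

**(b)** Let $k=2\beta/(2\beta-1)$. Since $\nabla^2V\preceq\beta S$, we have $\nabla V^\top S^{-1}\nabla V\le2\beta V$. Away from the minimizer, the Hessian of $V^{1/k}$ is a positive multiple of
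$$\nabla^2V-\frac{\nabla V\nabla V^\top}{2\beta V}\succeq0.$$
So $V^{1/k}$ is convex, and $s\mapsto a(s^k)^{1/d}$ is concave by the Brunn–Minkowski inequality.

This function is also nonnegative and increasing, so it is an infimum of functions $c_0+c_1s$ with $c_0,c_1\ge0$. Then $a^{k/d}$ is an infimum of the concave functions $(c_0+c_1h^{1/k})^k$, and is concave. Lemma 7 with $\alpha=d/k$, together with (9) and $b\ge a\operatorname{tr}S$, gives the lower bound.

For the upper bound, put $y=x-\mathbb E_px$ and $g=y\cdot\nabla V-d$. Integration by parts gives $\mathbb E_p[fg]=\mathbb E_p[y\cdot\nabla f]$. Taking $f=1$, $f=V$ and $f=g$ yields
$$\mathbb E_pg=0,\qquad\mathbb E_p[Vg]=d,\qquad\mathbb E_pg^2=d+\mathbb E_p[y^\top\nabla^2V\,y]\le(1+\beta)d.$$
The last step uses the Brascamp–Lieb bound $\operatorname{Cov}_p(x)\preceq S^{-1}$. By the Cauchy–Schwarz inequality, $\operatorname{Var}_pV\ge d/(1+\beta)$. Since $\mathcal E(V)=\mathbb E_p\Delta V\le\beta\operatorname{tr}S$, the first integral $V$ gives the upper bound. ∎

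#### A.7. Proof of Proposition 10

Let $V=n\log(1+e^{n(|x|^2-1)})$, up to an additive constant. This potential is convex, real-analytic and not quadratic, and it satisfies Assumption 1. As $n\to\infty$, the target and its moments converge to those of the uniform distribution on the unit ball. In that limit,
$$\operatorname{Var}|x|=\frac d{(d+1)^2(d+2)}<\frac1{d^2},\qquad s^2:=\mathbb E\,x_1^2=\frac1{d+2}.$$
Fix $n$ so large that $\operatorname{Var}_p|x|\le d^{-2}$ and $10/s^2\le11(d+2)$.

By Theorem 6(b), $\lambda_\star$ is the spectral gap of the law of $|x|$, which is log-concave. A log-concave law on the line with variance $v$ has spectral gap at least $1/(12v)$ (Bobkov, 1999). Hence $\lambda_\star\ge d^2/12$.

A constant $J$ has an invariant plane, which we take to be the $(x_1,x_2)$-plane. Its flow has the form $x\mapsto e^{t\,c(|x|)J}x$. So it fixes all functions that are invariant under $O(2)\times O(d-2)$, and these functions form a reducing subspace of $L$.

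For $f=x_1^2+x_2^2$, rotational symmetry gives
$$\mathcal E(f)=8s^2,\qquad\operatorname{Var}_pf=\frac{8\,\mathbb E_p|x|^4}{d(d+2)}-4s^4\ge4s^4\,\frac{d-2}{d+2}.$$
The subspace therefore contains a unit eigenfunction $\psi\in\mathcal H$ of $-L$ with eigenvalue $\mu\le10/s^2$. Identity (5) with $f=g=\psi$ gives $\langle P_t\psi,\psi\rangle=e^{-\mu t}$, which proves the claim. ∎

#### A.8. Proof of Proposition 11

By truncation and mollification, smooth compactly supported functions of $V$ are dense among the first integrals in $H^1$. Every $\mathcal A_J$ annihilates them, so $\lambda(\gamma)\le\lambda_{\rm lev}$.

For the other inequality, let $f$ be a function in $C_c^\infty$ minus its mean. Write $f=g(V)+f^\perp$ with $g(V)=\mathbb E_p[f\mid V]$. Functions of $h$ are composed with $V$ when we take their norms. If $\nabla_T$ is the gradient along level sets, then
$$\mathcal E_T(f):=\sum_{i<j}\|\mathcal A_{J_{ij}}f\|^2=\mathbb E_p\big[|\nabla V|^2|\nabla_Tf|^2\big].$$

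*Step 1: along the level sets.* On $\{V=h\}$ we have $2mh\le|\nabla V|^2\le2\kappa mh$. The principal curvatures are at least $m/\sqrt{2\kappa mh}$, so the sectional curvatures are at least $m/(2\kappa h)$.

Lichnerowicz's theorem states that a closed $k$-manifold with $k\ge2$ and Ricci curvature at least $(k-1)c>0$ has spectral gap at least $kc$. The level set thus has gap at least $(d-1)m/(2\kappa h)$. The coarea formula and the lower bound on $|\nabla V|$ give
$$\|f^\perp\|^2\le\frac\kappa{(d-1)m^2}\,\mathcal E_T(f).\tag{16}$$

*Step 2: across the level sets.* Define $u$ by
$$u(h)\,b(h)e^{-h}=-\int_0^hg\,a'e^{-s}\,\mathrm ds=\int_h^\infty g\,a'e^{-s}\,\mathrm ds.$$
The function $u$ is bounded. This follows from the boundedness of $g$, the bound $b\ge dm\,a$, and $a(s)\le(s/h)^da(h)$ for $s\ge h$.

Let $\Psi=\int_0^Vu(h)\,\mathrm dh$. By (9) and integration by parts, $\mathcal E(\Psi)=\langle g,\Psi\rangle$. Hence
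$$\mathcal E(\Psi)\le\|g\|^2/\lambda_{\rm lev}\le\|g\|^2/m,$$
where the last step uses Theorem 8(a). Multiplying $(ube^{-h})'=-ga'e^{-h}$ by $u$ and integrating gives
$$\frac1Z\int_0^\infty u^2b'e^{-h}\,\mathrm dh=\mathcal E(\Psi)-2\langle g,u\rangle.$$
Since $b'\ge dm\,a'$, we get $dm\|u\|^2\le\|g\|^2/m+2\|g\|\|u\|$. Therefore $\|u\|\le2\|g\|/(m\sqrt d)$.

Put $\theta=|\nabla V|^2a'(V)/b(V)$. It has conditional mean one given $V$, and $0\le\theta\le\kappa$. Also $b'/a'=\mathbb E_p[\Delta V\mid V]\le d\kappa m$. Direct differentiation gives
$$L\Psi=-\theta g+u\,(\Delta V-\theta\,b'/a').$$
It follows that
$$\mathbb E_p[L\Psi\mid V]=-g,\qquad\|L\Psi\|\le(\kappa+2\kappa^2\sqrt d)\,\|g\|.$$
The identity $\mathcal E(f,\Psi)=-\langle f,L\Psi\rangle$ now reads $\|g\|^2=\mathcal E(f,\Psi)+\langle f^\perp,L\Psi\rangle$. Consequently,
$$\|f\|\le\|g\|+\|f^\perp\|\le\sqrt{\mathcal E(f)/\lambda_{\rm lev}}+2\kappa^2(1+\sqrt d)\,\|f^\perp\|.$$

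For $d\ge3$ we have $4(1+\sqrt d)^2/(d-1)<15$. By (16) and the Cauchy–Schwarz inequality,
$$\|f\|^2\le\Big(\frac1{\lambda_{\rm lev}}+\frac{15\kappa^5}{\gamma m^2}\Big)\big(\mathcal E(f)+\gamma\,\mathcal E_T(f)\big),$$
which is the claimed bound. ∎
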